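# Preventing Disparate Treatment at an Additive, Dimension-Free Cost under Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of irrevocable decisions is $(\gamma,K)$-consistent if any two individuals who arrive at most $K$ steps apart receive labels that differ by at most their distance plus $\gamma$. Heidari and Krause showed how to learn under this constraint when every hypothesis is already fair. We remove that assumption and determine what the constraint costs. Suppose labels lie in $[0,1]$, the loss is 1-Lipschitz, and individuals arrive i.i.d. or in random order. We turn any online learner into an always consistent one whose expected regret against every fair hypothesis is at most $R_T+K/(8\gamma)$. Here $R_T$ is the original learner's regret when a bounded linear term is added to its loss. The overhead does not depend on the horizon, the metric or the hypothesis class. The constant $1/8$ is best possible, and no such bound holds for adversarial arrival order. The same algorithm has regret $\tilde O(p\sqrt T)+K/(8\gamma)$ against all fair policies in two-armed, $p$-dimensional linear bandits. For $M$ classes under total variation distance, with i.i.d. arrivals from a known finite domain, we obtain overhead $O(K^2\log M/\gamma^3)$.

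## 1 Introduction

Lenders and employers decide on applicants one at a time, using models that change as data accumulates. An applicant who is treated worse than a similar applicant from the previous week has grounds for complaint, even if each week's model was fair on its own. Heidari and Krause [2018] formalized this concern as *consistency*: the individual fairness condition of Dwork *et al.* [2012] must hold, with slack $\gamma$, between all decisions made at most $K$ rounds apart.

They asked whether a black-box learner can be made consistent without slowing it down. Their algorithm, CFTL, moves each prediction to the nearest consistent label, and it delays PAC learning by at most $K/\gamma$ rounds. The proof assumes that *every hypothesis the learner can output is already fair*. Standard learners offer no such guarantee, and the assumption fails in their own experiments. Without it, CFTL can lose a constant per round to the best fair predictor (Example 1). The assumption is also expensive to enforce. Learning an exactly fair predictor can be cryptographically hard [Rothblum and Yona, 2018], and it can suffer a curse of dimensionality even when rewards are linear [Xue *et al.*, 2026].

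In this work, we show that consistent decisions can be made without ever finding a fair predictor. For labels in $[0,1]$, 1-Lipschitz losses and random arrivals, our main result (Theorem 2) is

$$\text{expected regret against any fair hypothesis}\ \le\ R_T+\frac{K}{8\gamma}.$$

Here $R_T$ is the regret of an unconstrained learner that never sees the metric. We only add a bounded linear term to its loss, which for squared loss amounts to shifting its training labels. Consistency holds with certainty, for every pair in the window and on every input. The constant $1/8$ cannot be lowered.

The overhead is the same when the benchmark is the class of *all* fair predictors on an arbitrary metric space. We use this for known convex costs, for post-processing a regression model, and for linear bandits (Corollaries 1–3). We also treat two directions that Heidari and Krause left open: discounting of past decisions, and multi-class decisions compared by a distance between distributions (Theorem 3, for i.i.d. arrivals from a known finite domain).

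The main idea is to let decisions do the work of a projection. We keep a tentative label for every potential individual, and after each decision we move all tentative labels just far enough to agree with it. One bad decision can spoil many tentative labels. But either member of a pair is equally likely to arrive first, and on average over the two orders this step does not increase the squared distance to any fair predictor. That is the only property of projection that gradient methods need.

### 1.1 Related Work

Dwork *et al.* [2012] compute the optimal fair labeling of a known population by linear programming. Rothblum and Yona [2018] obtain generalization for classes of bounded Rademacher complexity by allowing a small fraction of unfair pairs. Petersen *et al.* [2021] post-process a batch of predictions by graph smoothing. These works do not consider irrevocable decisions.

The closest work is [Heidari and Krause, 2018], from which we take the fairness notion and the idea of clamping to past decisions. Gupta and Kamble [2021] show that comparing decisions across all of time typically forces linear regret, and they obtain sublinear regret under a one-sided constraint.

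A second line of work imposes fairness within each round. Gillen *et al.* [2018], Bechavod *et al.* [2020] and Bechavod [2024] allow a sublinear number of violations. Their setting is harder in other respects, since the metric is unknown and arrivals are adversarial. Xue *et al.* [2026] require each round's policy in a two-armed linear bandit to be exactly Lipschitz. For the $\ell_1$ metric in dimension $p\ge4$, they show that the minimax regret is of order $T^{(p-2)/(p-1)}$, up to logarithms. Under consistency we obtain exponent $1/2$ in every dimension. The two constraints are incomparable: theirs has no slack and covers individuals who never arrive, while consistency compares actual decisions across rounds.

Our techniques have several antecedents. Averaging over which member of a pair comes first underlies the analysis of random pivoting [Ailon *et al.*, 2008; Ailon and Mohri, 2008] and of random greedy independent sets [Veldt, 2022]. Nedić [2011] alternates gradient steps with projections onto random constraints, without keeping the iterates feasible. We use implicit updates as in [Kulis and Bartlett, 2010]. Charging a black-box learner for its distance to the action actually played is an idea of Cutkosky and Orabona [2018], whose reduction computes an exact projection onto the feasible set.

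## 2 Model and Preliminaries

In round $t=1,\dots,T$, the algorithm receives a context $x_t\in\mathcal X$, commits to a label $\bar y_t\in[0,1]$, and then observes the true label $y_t$. It pays $\ell(\bar y_t,y_t)$, where $\ell$ is 1-Lipschitz in its first argument. It can evaluate a pseudometric $d$ on the contexts it has seen. All maps are assumed measurable.

**Definition 1 (Fairness)** *A predictor $g:\mathcal X\to[0,1]$ is $\eta$-fair if $|g(x)-g(x')|\le d(x,x')+\eta$ for all $x,x'$. It is* fair *if it is $0$-fair.*

**Definition 2 (Consistency [Heidari and Krause, 2018])** *Let $\gamma\in(0,1]$ and let $K\ge1$ be an integer. The decisions are $(\gamma,K)$-consistent if*
$$|\bar y_s-\bar y_t|\le d(x_s,x_t)+\gamma\qquad\text{whenever }|s-t|\le K.$$

As in their main theorem, our benchmarks are $0$-fair. Section 4 covers $0<\eta\le\gamma$.

**Assumption 1 (Random Arrivals)** *The contexts are either i.i.d. from an unknown distribution, or an unknown list of $T$ individuals in uniformly random order. The label $y_t$ may depend arbitrarily on $x_t$ and the past, but does not anticipate later arrivals.*

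We use only one consequence in Section 3. Given everything determined before $x_t$ is revealed, the pairs $(x_t,x_{t+1})$ and $(x_{t+1},x_t)$ have the same distribution.

**Definition 3 (Black-Box Learner)** *A learner outputs a function $h_t:\mathcal X\to[0,1]$ before round $t$. After the round it receives $x_t$ and a loss $\tilde\ell_t(u)=\ell(u,y_t)-\lambda_tu$ with $|\lambda_t|\le1$. It has* regret $R_T$ *on a class $\mathcal H$ if, however the $y_t$ and $\lambda_t$ are adaptively chosen,*
$$\mathbb E\sum_{t=1}^T\big[\tilde\ell_t(h_t(x_t))-\tilde\ell_t(h(x_t))\big]\le R_T\qquad\text{for all }h\in\mathcal H.$$

Neither the $h_t$ nor the members of $\mathcal H$ need be fair. If $\ell$ is convex, then $\tilde\ell_t$ is convex and 2-Lipschitz, and exponential weights gives $R_T=O(\sqrt{T\log|\mathcal H|})$ [Cesa-Bianchi and Lugosi, 2006]. If $\ell(u,y)=\frac12(u-y)^2$ with $y\in[0,1]$, then $\tilde\ell_t$ is, up to an additive constant, the squared loss for the label $y_t+\lambda_t$. The online Newton step then gives $R_T=O(p\log T)$ for the predictors $(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of $\mathbb R^p$ [Hazan *et al.*, 2007].

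The next example shows that choosing the nearest consistent label is not enough.

**Example 1** *Take two contexts at distance $0$. One has label $1$ and probability $1/3$, and the other has label $0$. Let $K=1$ and $\gamma=1/20$, and let the black box predict the labels perfectly. The decisions of CFTL form a random walk on $\{0,\gamma,\dots,1\}$ whose stationary probability at $i\gamma$ is proportional to $2^{-i}$. The stationary mean is at most $\gamma$, so in the long run individuals with label $1$ receive at most $2\gamma$ on average. The long-run mean squared error is therefore at least $\frac13(0.9)^2=0.27$. The fair constant predictor $1/3$ has error $2/9<0.23$.*

## 3 Algorithm

Our algorithm is called *Nudge and Clamp (NAC)*. Before each round it receives *advice*: a function $\varphi_t(x,u)$, determined by the past, that is convex and 1-Lipschitz in $u\in[0,1]$. The advice represents the cost of giving label $u$ to individual $x$. Different applications use different advice.

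Write $\operatorname{clip}(a;z,r)$ for the point of $[z-r,z+r]$ nearest to $a$.

> **Algorithm 1: NAC**
>
> **input:** step size $\rho=\gamma/K$. Set $b_1\equiv1/2$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Receive the advice $\varphi_t$.
> 2. *Nudge:* $c_t(x)=\arg\min_{u\in[0,1]}\big\{\varphi_t(x,u)+(u-b_t(x))^2/(2\rho)\big\}$.
> 3. Receive $x_t$ and output $\bar y_t=c_t(x_t)$. Record $\lambda_t=(b_t(x_t)-\bar y_t)/\rho$.
> 4. *Clamp:* $b_{t+1}(x)=\operatorname{clip}\big(c_t(x);\,\bar y_t,\,d(x,x_t)\big)$.

The functions $b_t$ and $c_t$ are never tabulated. When $x_t$ arrives, we replay the recursion at that one point. This takes $t$ one-dimensional minimizations and $t-1$ distance evaluations.

The optimality condition for the nudge is
$$\varphi_t(x,u)\ \ge\ \varphi_t(x,c_t(x))+\frac{b_t(x)-c_t(x)}{\rho}\,\big(u-c_t(x)\big)\qquad\text{for all }u\in[0,1].\tag{1}$$
Taking $u=b_t(x)$ and using the Lipschitz bound gives $|c_t(x)-b_t(x)|\le\rho$. In particular, $|\lambda_t|\le1$.

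We first show that a clamp never undoes an earlier one.

**Proposition 1** *On every input, and for all $s<t$,*
$$|\bar y_t-\bar y_s|\le d(x_t,x_s)+\rho(t-s).$$
*Hence NAC is $(\gamma,K)$-consistent.*

**Proof** Fix $s$. Let $J_t(x)$ be the closed interval with center $\bar y_s$ and radius $d(x,x_s)+\rho(t-s)$. We show by induction on $t>s$ that $c_t(x)\in J_t(x)$ for every $x$. The proposition is the case $x=x_t$.

The base case holds because $b_{s+1}(x)$ is within $d(x,x_s)$ of $\bar y_s$ and the nudge moves it by at most $\rho$. Suppose the claim holds for $t$. Applying it at $x_t$ and using the triangle inequality,
$$|\bar y_t-\bar y_s|\le d(x,x_t)+d(x,x_s)+\rho(t-s).$$
So the interval with center $\bar y_t$ and radius $d(x,x_t)$ meets $J_t(x)$, say at $z$. The clamped value $b_{t+1}(x)$ lies between $c_t(x)$ and $z$, both of which belong to $J_t(x)$. Thus $b_{t+1}(x)\in J_t(x)$, and so $c_{t+1}(x)\in J_{t+1}(x)$. ∎

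The next lemma compares the two orders in which a pair may arrive.

**Lemma 1** *If $|z-z'|\le r$, then for all real $a,a'$,*
$$(\operatorname{clip}(a;a',r)-z)^2+(\operatorname{clip}(a';a,r)-z')^2\le(a-z)^2+(a'-z')^2.$$

**Proof** If $|a-a'|\le r$, nothing moves. Otherwise, by symmetry, assume $\delta=a-a'-r>0$. The clipped values are $a-\delta$ and $a'+\delta$. Put $e=a-z$ and $e'=a'-z'$. Then $e-e'\ge\delta$, so
$$(e-\delta)^2+(e'+\delta)^2=e^2+e'^2-2\delta(e-e'-\delta)\le e^2+e'^2.\qquad∎$$

**Theorem 1** *Under Assumption 1, for every fair $g$,*
$$\mathbb E\sum_{t=1}^T\big[\varphi_t(x_t,\bar y_t)-\varphi_t(x_t,g(x_t))\big]\ \le\ \mathbb E\sum_{t=1}^T\lambda_t\big(\bar y_t-g(x_t)\big)\ \le\ \frac1{8\rho}=\frac K{8\gamma}.$$

**Proof** The first inequality is (1) with $x=x_t$ and $u=g(x_t)$. For the second, define the potentials
$$P_t=\mathbb E\,(b_t(x_t)-g(x_t))^2,\qquad Q_t=\mathbb E\,(\bar y_t-g(x_t))^2.$$
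Since $b_t(x_t)=\bar y_t+\rho\lambda_t$, expanding the square gives
$$2\rho\,\mathbb E\big[\lambda_t(\bar y_t-g(x_t))\big]\le P_t-Q_t.\tag{2}$$

We claim that $P_{t+1}\le Q_t$ for $t<T$. Condition on everything determined before $x_t$ is revealed. This fixes the function $c_t$. Let
$$\psi(x,x')=\Big(\operatorname{clip}\big(c_t(x');\,c_t(x),\,d(x,x')\big)-g(x')\Big)^2,$$
so that $(b_{t+1}(x_{t+1})-g(x_{t+1}))^2=\psi(x_t,x_{t+1})$. Because $g$ is fair, Lemma 1 gives
$$\psi(x_t,x_{t+1})+\psi(x_{t+1},x_t)\le(c_t(x_t)-g(x_t))^2+(c_t(x_{t+1})-g(x_{t+1}))^2.$$
By Assumption 1, the two terms on the left have the same conditional expectation, and so do the two on the right. Taking expectations yields $2P_{t+1}\le2Q_t$.

By the claim, the right sides of (2) sum to at most $P_1$. Finally, $P_1\le1/4$ because $b_1\equiv1/2$. ∎

To make a black-box learner consistent, we use the advice
$$\varphi_t(x,u)=|u-h_t(x)|.$$
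The nudge then moves $b_t(x)$ toward $h_t(x)$ by $\rho$, stopping if it gets there. After the round we give the learner the loss $\ell(u,y_t)-\lambda_tu$, with the $\lambda_t$ recorded by NAC.

**Theorem 2** *Suppose the learner has regret $R_T$ on $\mathcal H$. The resulting algorithm is $(\gamma,K)$-consistent on every input. Under Assumption 1, for every $h\in\mathcal H$ and every fair $g$,*
$$\mathbb E\sum_{t=1}^T\big[\ell(\bar y_t,y_t)-\ell(h(x_t),y_t)\big]\le R_T+\frac K{8\gamma}+\mathbb E\sum_{t=1}^T|h(x_t)-g(x_t)|.$$
*In particular, the expected regret against every fair $h\in\mathcal H$ is at most $R_T+K/(8\gamma)$.*

**Proof** Consistency is Proposition 1. Write $z_t=h_t(x_t)$. Inequality (1) with $x=x_t$ and $u=z_t$ says that $|\bar y_t-z_t|\le\lambda_t(\bar y_t-z_t)$. Since $\ell$ is 1-Lipschitz,
$$\ell(\bar y_t,y_t)\le\ell(z_t,y_t)+\lambda_t(\bar y_t-z_t)=\tilde\ell_t(z_t)+\lambda_t\bar y_t.$$
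Subtracting $\ell(h(x_t),y_t)=\tilde\ell_t(h(x_t))+\lambda_th(x_t)$, the regret in round $t$ is at most
$$\big[\tilde\ell_t(z_t)-\tilde\ell_t(h(x_t))\big]+\lambda_t\big(\bar y_t-g(x_t)\big)+\lambda_t\big(g(x_t)-h(x_t)\big).$$
Sum over $t$ and take expectations. The three terms are bounded by Definition 3, by Theorem 1, and by $|\lambda_t|\le1$, respectively. ∎

With the online Newton step, this is a polynomial-time algorithm with squared-loss regret $O(p\log T+K/\gamma)$ against every fair predictor in the linear class above, for every metric. It never needs to know which predictors are fair.

The overhead is tight on the one-context instance of Heidari and Krause.

**Proposition 2** *Let $\gamma<1/2$ and $T\ge T_0:=\lceil1+K/(2\gamma)\rceil$. Take a single context, the absolute loss, and the class consisting of the constants $0$ and $1$. Every $(\gamma,K)$-consistent algorithm, possibly randomized, has expected regret at least $(1-2\gamma)K/(8\gamma)$ on one of the two constant label sequences.*

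**Proof** Let all labels equal one uniformly random bit $Y$. Then $\mathbb E|\bar y_1-Y|=1/2$. Chaining the constraints gives $|\bar y_{1+j}-\bar y_1|\le\gamma\lceil j/K\rceil$. So the expected loss in round $1+j$ is at least $f(\gamma\lceil j/K\rceil)$, where $f(v)=\max\{0,\frac12-v\}$. The total is at least $K\sum_{i\ge1}f(\gamma i)$. The trapezoid rule overestimates the integral of the convex function $f$, so
$$\gamma\Big(\tfrac14+\sum_{i\ge1}f(\gamma i)\Big)\ge\int_0^\infty f=\tfrac18.$$
The constant predictor $Y$ has zero loss, and the bound follows. ∎

At $T=T_0$, exponential weights has $R_T=O(\sqrt{K/\gamma})$ on this class. Letting $\gamma\to0$ shows that no reduction can guarantee $R_T+cK/\gamma$ with a constant $c<1/8$.

## 4 Extensions and Discussion

Theorem 1 holds against all fair predictors at once. We give three applications of this, and then examine the modeling choices.

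**Known costs** Suppose each individual $x$ reveals on arrival a convex 1-Lipschitz cost $\varphi(x,\cdot)$. For linear costs, this is the two-outcome program of Dwork *et al.* [2012], solved one irrevocable variable at a time. We use $\varphi_t=\varphi$. The replay at $x_t$ needs only that individual's cost.

**Corollary 1** *Under Assumption 1,*
$$\mathbb E\sum_t\varphi(x_t,\bar y_t)\le\mathbb E\min_u\sum_t\varphi(x_t,u_t)+\frac K{8\gamma},$$
*where the minimum is over all $u\in[0,1]^T$ with $|u_s-u_t|\le d(x_s,x_t)$ for all $s,t$.*

**Proof** Condition on the unordered list of individuals, so that their order is uniform. Take this list as $\mathcal X$ and an optimal labeling of it as $g$, and apply Theorem 1. ∎

**Post-processing without feedback** Let the pairs $(x_t,y_t)$ be i.i.d., with $y_t\in[0,1]$ and $f^*(x)=\mathbb E[y\mid x]$. Let $f_t:\mathcal X\to[0,1]$ be any estimate built from past data. We use $\varphi_t(x,u)=\frac12(u-f_t(x))^2$ and leave the training of $f_t$ untouched.

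**Corollary 2** *For $\ell(u,y)=\frac12(u-y)^2$, the expected regret against every fair $g$ is at most*
$$\frac K{8\gamma}+\frac12\sum_t\mathbb E\,(f_t(x_t)-f^*(x_t))^2.$$

**Proof** Evaluate all functions at $x_t$. First-order optimality of the nudge gives $(\bar y_t-f_t)(\bar y_t-g)\le\lambda_t(\bar y_t-g)$. Averaged over $y_t$, the regret in round $t$ is
$$(\bar y_t-f_t)(\bar y_t-g)+(f_t-f^*)(\bar y_t-g)-\tfrac12(\bar y_t-g)^2\ \le\ \lambda_t(\bar y_t-g)+\tfrac12(f_t-f^*)^2.$$
Now apply Theorem 1. ∎

**Bandit feedback** Let the contexts be i.i.d. in a subset $\mathcal X$ of the unit ball of $\mathbb R^p$. Action $a\in\{0,1\}$ has mean reward $r_a(x)=\langle\beta_a,x\rangle\in[0,1]$, with $\|\beta_a\|_2\le1$ and conditionally 1-sub-Gaussian noise. The label $\bar y_t$ is the probability of choosing $A_t=1$. Only the reward of $A_t$ is observed.

**Corollary 3** *For every pseudometric $d$ and $T\ge2$, there is a $(\gamma,K)$-consistent algorithm whose expected regret against every fair policy is at most $O(p\sqrt T\log T)+K/(8\gamma)$.*

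**Proof** Let $V_{t,a}=I+\sum_{s<t:A_s=a}x_sx_s^\top$, and let $\hat\beta_{t,a}$ be the corresponding ridge estimate. Put
$$\omega_{t,a}(x)=\big(x^\top V_{t,a}^{-1}x\big)^{1/2},\qquad B=1+\sqrt{2\ln T+p\ln(1+T)}.$$
We use two facts from [Abbasi-Yadkori *et al.*, 2011, Theorem 2 and Lemma 11]:

- With probability at least $1-2/T$, we have $|\langle\hat\beta_{t,a}-\beta_a,x\rangle|\le B\,\omega_{t,a}(x)$ for all $t\le T$, $a$ and $x$.
- Always, $\sum_t\omega_{t,A_t}(x_t)^2\le4p\ln(1+T)$.

Let $U_{t,a}(x)$ be $\langle\hat\beta_{t,a},x\rangle+B\,\omega_{t,a}(x)$ truncated to $[0,1]$. Run NAC with
$$\varphi_t(x,u)=-uU_{t,1}(x)-(1-u)U_{t,0}(x).$$
Write $e_{t,a}=U_{t,a}(x_t)-r_a(x_t)\in[-1,1]$. The expected regret against $g$ equals
$$\mathbb E\sum_t\big[\varphi_t(x_t,\bar y_t)-\varphi_t(x_t,g(x_t))\big]+\mathbb E\sum_t\big[e_{t,A_t}-g(x_t)e_{t,1}-(1-g(x_t))e_{t,0}\big].$$
Theorem 1 bounds the first term. On the event in the first fact, $0\le e_{t,a}\le2B\,\omega_{t,a}(x_t)$, so by Cauchy–Schwarz the second sum is at most $4B\sqrt{pT\ln(1+T)}$. The complementary event contributes at most $4$. ∎

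For fixed $K$, even the vanishing slack $\gamma=K/\sqrt T$ preserves this rate.

**Benchmarks that use the slack** Proposition 1 and Theorems 1 and 2 never use $d(x,x)=0$, so they hold with $d+\eta$ in place of $d$. For $\eta<\gamma$, take $\rho=(\gamma-\eta)/K$. The decisions are $(\gamma,K)$-consistent for $d$, and the overhead against $\eta$-fair hypotheses is $K/(8(\gamma-\eta))$.

At $\eta=\gamma$, where the bound of Heidari and Krause is uninformative, the overhead is still sublinear. Let $h$ be $\gamma$-fair. The function
$$h'(x)=\min\Big\{1,\ \tfrac\gamma2+\inf_{x'}\big[h(x')+d(x,x')\big]\Big\}$$
is fair and within $\gamma/2$ of $h$. For $0<\sigma\le\gamma$, the function $g=h+(\sigma/\gamma)(h'-h)$ is therefore $(\gamma-\sigma)$-fair and within $\sigma/2$ of $h$. Theorem 2, with $d+\gamma-\sigma$ and $\rho=\sigma/K$, gives overhead $K/(8\sigma)+\sigma T/2$. If $T\ge K/(4\gamma^2)$, the choice $\sigma=\sqrt{K/(4T)}$ makes this $\frac12\sqrt{KT}$.

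**Discounting** Suppose we replace the window by the requirement
$$e^{-(t-s)/K}\,|\bar y_s-\bar y_t|\le d(x_s,x_t)+\gamma\qquad\text{for all }s<t.$$
Since $ve^{-v}\le1/e$, Proposition 1 shows that NAC meets it with $\rho=e\gamma/K$. The overhead is $K/(8e\gamma)$. On a single context the requirement implies $(e\gamma,K)$-consistency, so by Proposition 2 this constant is also optimal as $\gamma\to0$.

**Adversarial order** Assumption 1 cannot be dropped. Take $N$ contexts at mutual distance $1$, and let $\mathcal H$ contain all $2^N$ binary predictors, each of which is fair. Present each context for $T_0$ consecutive rounds, with its own independent random label. The proof of Proposition 2 applies to each stretch, so consistency forces regret $N(1-2\gamma)K/(8\gamma)$. Exponential weights has $R_T=O(N\sqrt{K/\gamma})$. For small fixed $\gamma$, the overhead thus grows linearly in $N$.

## 5 Multi-Class Classification

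Now let labels lie in the simplex $\Delta$ of distributions over $M\ge2$ classes, and write $\|\cdot\|$ for the $\ell_1$ norm. In Definitions 1 and 2, replace the absolute value by any norm $D\le\|\cdot\|$, such as total variation or $L_\infty$. Losses and advice are 1-Lipschitz for $\|\cdot\|$. In Definition 3, the linear term is $\langle\lambda_t,u\rangle$ with $\|\lambda_t\|_\infty\le1$. Let $\mathcal F$ be the convex set of fair predictors.

Clamping can now get stuck. Suppose three contexts at mutual distance $1$ receive three different classes with certainty. Under total variation with $\gamma<1/6$, no label is consistent for a fourth context at distance $1/2$ from each. We therefore let the algorithm know the domain and solve convex programs over $\mathcal F$. Its running time depends on $|\mathcal X|$, but its overhead does not.

**Theorem 3** *Let $(\mathcal X,d)$ be finite and known, and put $C=10^5K^2\ln M/\gamma^3$. There is an algorithm that takes advice and is $(\gamma,K)$-consistent on every input. For i.i.d. contexts and every $g\in\mathcal F$, it satisfies*
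$$\mathbb E\sum_t\big[\varphi_t(x_t,\bar y_t)-\varphi_t(x_t,g(x_t))\big]\le C.$$
*Combined with a learner of regret $R_T$, it has expected regret at most $R_T+C$ against every fair $h\in\mathcal H$.*

The algorithm projects onto the fairness constraints of a block of recent arrivals. It retreats to the uniform distribution whenever its proposals become unsafe. The progress made by the projections pays for the retreats.

**Proof** Set
$$\theta=\gamma/16,\qquad n=2K,\qquad m=\lceil4K/\gamma\rceil,\qquad \kappa=\gamma^3/(10^5K^2),$$
and note that $\kappa n\le\theta$. Split time into consecutive blocks $B_1,B_2,\dots$ of length $n$, continuing with zero advice after round $T$. Let $\pi$ be the uniform distribution and $b_1\equiv\pi$. We use Pinsker's inequality in the form $\|u-v\|^2\le2\,\mathrm{KL}(u,v)$.

*Proposals.* For $t\in B_j$, let $c_t(x)$ minimize $\varphi_t(x,u)+\|u-b_j(x)\|^2/(2\theta)$ over $\Delta$. By the sum rule for subgradients there is a vector $\lambda_t(x)$ such that, suppressing $x$,
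$$\varphi_t(u)\ge\varphi_t(c_t)+\langle\lambda_t,u-c_t\rangle\quad\text{for all }u\in\Delta,\tag{3}$$
$$\|b_j-c_t\|=\theta\|\lambda_t\|_\infty,\qquad\langle\lambda_t,b_j-c_t\rangle=\theta\|\lambda_t\|_\infty^2.\tag{4}$$
Taking $u=b_j$ in (3) shows that $\|\lambda_t\|_\infty\le1$, and hence $\|c_t-b_j\|\le\theta$. For $t>T$ it shows that $\lambda_t=0$.

*Update.* After block $j$, for each $x$, let $z_1,\dots,z_n$ be the contexts of the block and let $z_{n+1}=x$. Minimize
$$\sum_{i=1}^{n+1}\mathrm{KL}\big(f(z_i),b_j(z_i)\big)\quad\text{over }f\in\mathcal F.\tag{5}$$
The optimal values $v_i=f(z_i)$ are unique by strict convexity. They have full support, because $b_j$ does and $\mathcal F$ contains the constant $\pi$. Define
$$a_j(x)=v_{n+1},\qquad\Lambda_j=\sum_{t\in B_j}\lambda_t,\qquad b_{j+1}(x)\propto a_j(x)\,e^{-\kappa\Lambda_j(x)},$$
where the last expression is taken coordinatewise.

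*Output.* Call round $t$ *safe* if some witness $f\in\mathcal F$ satisfies $\|c_s(x_s)-f(x_s)\|\le4\theta$ for all rounds $s\in[t-K,t]$. The first $K$ rounds are safe, with witness $\pi$. Start with weight $w_0=1$ and regard round $0$ as active. Round $t$ is *active* if it is safe and, in addition, either round $t-1$ was active or $w_{t-1}=0$.

- If $t$ is active, let $f_t$ be a witness, $q_t=c_t(x_t)$, and $w_t=\min\{1,w_{t-1}+1/m\}$.
- Otherwise, let $f_t=f_{t-1}$, $q_t=f_t(x_t)$, and $w_t=\max\{0,w_{t-1}-1/m\}$.

Output $\bar y_t=w_tq_t+(1-w_t)\pi$.

*Consistency.* Let $s<t\le s+K$. If $w_r=0$ for some $r\in[s,t]$, then $w_s+w_t\le K/m\le\gamma/4$, and so $\|\bar y_s-\bar y_t\|\le\gamma/2$.

Otherwise, no active round follows an inactive one within $[s,t]$. If there is no active round in $[s,t]$, then $q_s=f_t(x_s)$ and $q_t=f_t(x_t)$. If there is one, then $s$ is active and $f_t$ is the witness of the last active round, whose window contains $s$. In both cases $q_s$ and $q_t$ are within $4\theta$ of $f_t(x_s)$ and $f_t(x_t)$, respectively. Since
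$$\bar y_s-\bar y_t=w_s(q_s-q_t)+(w_s-w_t)(q_t-\pi),$$
we obtain $D(\bar y_s-\bar y_t)\le d(x_s,x_t)+8\theta+2K/m\le d(x_s,x_t)+\gamma$.

*Progress.* Let $x$ be an independent context with the same distribution, and define
$$P_j=\mathbb E\,\mathrm{KL}(g(x),b_j(x)),\qquad\delta_j=\mathbb E\,\mathrm{KL}(a_j(x),b_j(x)).$$
First-order optimality in (5) gives the Pythagorean inequality
$$\sum_i\big[\mathrm{KL}(g(z_i),v_i)+\mathrm{KL}(v_i,b_j(z_i))\big]\le\sum_i\mathrm{KL}(g(z_i),b_j(z_i)).$$
The $z_i$ are i.i.d. and independent of $b_j$, and (5) treats them symmetrically. Hence the expected minimum in (5) is $(n+1)\delta_j$, and
$$\mathbb E\,\mathrm{KL}(g(x),a_j(x))\le P_j-\delta_j.\tag{6}$$
Hoeffding's lemma, applied to the normalizing factor of $b_{j+1}$, gives for every $u\in\Delta$
$$\mathrm{KL}(u,b_{j+1})\le\mathrm{KL}(u,a_j)-\kappa\langle\Lambda_j,a_j-u\rangle+\tfrac12\kappa^2\|\Lambda_j\|_\infty^2.\tag{7}$$
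By Young's and Pinsker's inequalities, $\langle\lambda_t,b_j-a_j\rangle\le\frac\theta2\|\lambda_t\|_\infty^2+\mathrm{KL}(a_j,b_j)/\theta$. Together with (4), this yields
$$\langle\lambda_t,c_t-g\rangle\le\langle\lambda_t,a_j-g\rangle+\mathrm{KL}(a_j,b_j)/\theta-\tfrac\theta2\|\lambda_t\|_\infty^2.$$
Sum over $t\in B_j$ and apply (7) with $u=g$. The squared terms can be dropped, since $\kappa\|\Lambda_j\|_\infty^2\le\theta\sum_{t\in B_j}\|\lambda_t\|_\infty^2$. The functions $c_t$ and $\lambda_t$ are fixed before $x_t$ is drawn, so evaluating them at $x$ or at $x_t$ gives the same expectation. Using (6),
$$\mathbb E\sum_{t\in B_j}\big\langle\lambda_t(x_t),c_t(x_t)-g(x_t)\big\rangle\le\frac{P_j-P_{j+1}}\kappa-\Big(\frac1\kappa-\frac n\theta\Big)\delta_j.\tag{8}$$

*Cost of retreats.* Let $B_j'$ consist of the last $K$ rounds of $B_j$ and the first $K$ rounds of $B_{j+1}$. These sets partition the rounds after $K$. Let $E_j$ be the event that the following all hold:

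1. Some member of $\mathcal F$ is within $\theta$ of $b_j$ on all contexts of $B_j$.
2. Some member of $\mathcal F$ is within $\theta$ of $b_j$ on all contexts of $B_j'$.
3. $\|a_j(x_s)-b_j(x_s)\|\le\theta$ for all $s\in B_j'\cap B_{j+1}$.

If condition 1 fails, the minimum in (5) exceeds $\theta^2/2$. By Markov's inequality this has probability at most $2(n+1)\delta_j/\theta^2$. Condition 2 fails with the same probability as condition 1, because the contexts of $B_j'$ are also i.i.d. and independent of $b_j$. Condition 3 fails with probability at most $2K\delta_j/\theta^2$. So $\Pr[E_j^c]\le14K\delta_j/\theta^2$.

On $E_j$, every $t\in B_j'$ is safe. Indeed, its window lies in $B_j$ or in $B_j'$, and we take the witness from condition 1 or 2 accordingly. For $s\in B_j$ in the window, the error is at most $2\theta$. For $s\in B_{j+1}$, we pass from $c_s$ to $b_{j+1}$, to $a_j$, to $b_j$, and then to the witness, losing at most $\theta$ each time. The second step uses $\|b_{j+1}-a_j\|\le\kappa n\le\theta$, which follows from (7) with $u=a_j$ and Pinsker's inequality.

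After an unsafe round, $2m$ consecutive safe rounds suffice for the weight to fall to $0$ and return to $1$. Hence every round with $\bar y_t\ne c_t(x_t)$ can be charged to a failure of some $E_j$, with at most $n+2m\le12K/\gamma$ rounds charged to each failure. Since $\Delta$ has diameter $2$,
$$\mathbb E\sum_{t\le T}\|\bar y_t-c_t(x_t)\|\le\frac{24K}\gamma\cdot\frac{14K}{\theta^2}\sum_{j\le\lceil T/n\rceil}\delta_j=\frac{86016K^2}{\gamma^3}\sum_{j\le\lceil T/n\rceil}\delta_j.$$
This coefficient is less than $1/\kappa-n/\theta$. Adding (8) over $j\le\lceil T/n\rceil$ and using $P_1\le\ln M$, we obtain
$$\mathbb E\sum_{t\le T}\Big[\big\langle\lambda_t(x_t),c_t(x_t)-g(x_t)\big\rangle+\|\bar y_t-c_t(x_t)\|\Big]\le\frac{\ln M}\kappa=C.\tag{9}$$

The bound for advice follows from (9), (3) and the Lipschitz property. For a learner, use $\varphi_t(x,u)=\|u-h_t(x)\|$ and feed back $\lambda_t(x_t)$. Evaluating all functions at $x_t$, inequality (3) gives $\|c_t-h_t\|\le\langle\lambda_t,c_t-h_t\rangle$. Therefore
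$$\ell(\bar y_t,y_t)-\ell(h,y_t)\le\big[\tilde\ell_t(h_t)-\tilde\ell_t(h)\big]+\langle\lambda_t,c_t-h\rangle+\|\bar y_t-c_t\|.$$
Summing and applying (9) with $g=h$ completes the proof. ∎

## 6 Conclusion

For labels in $[0,1]$ and random arrivals, any online learner in the sense of Definition 3 can be made consistent at an additive expected cost of $K/(8\gamma)$. The constant is optimal, and nothing is assumed about the fairness of the learner or the geometry of the metric. Two questions remain open:

- *The multi-class rate:* We do not know whether the $K^2/\gamma^3$ in Theorem 3 can be reduced to $K/\gamma$.
- *Memory:* NAC replays its whole history for each decision. We do not know whether a horizon-free overhead is possible when only $\mathrm{poly}(K/\gamma)$ past rounds are stored.
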